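\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\QLQS}{4\mathit{LQS}}
\newcommand{\QLQSR}{4\mathit{LQS}^{R}}
\newcommand{\pow}{\mathrm{pow}}
\newcommand{\model}{\mathcal{M}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Base}{\mathfrak{B}}
\newcommand{\Str}{\mathfrak{S}}

\title{On the elimination of ordered pairs from the bounded fragments of a
4-level quantified syllogistic and some applications to strict NP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the fourth sort and the pair terms of the stratified syllogistic
$\QLQSR$ of Cantone and Nicolosi Asmundo allow one to say anything new about
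individuals, sets, and families of sets, when auxiliary variables are permitted
and the domain is kept fixed. For the \textsf{NP}-complete fragments
$(\QLQSR)^h$ we prove that they do not: for fixed $h$, these translate in
polynomial time into the three-sorted, pair-free part of $\QLQSR$. For the whole
language we prove that they do, already on finite domains. The translation rests
on a local-to-global theorem for linearly ordered structures, which also yields
a normal form for strict NP. If all relations have arity at most $k$, with
$k\geq 2$, and each input relation is unordered or at most binary, then the
guessed relations can be replaced by families of sets of at most $k+1$ elements.
Finally, we show that the bound $k+1$ is optimal and that no such normal form
exists for arbitrary input relations of arity four.
\end{abstract}

\section{Introduction}

Stratified syllogistics are fragments of set theory whose variables are arranged
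in sorts: individuals, sets of individuals, families of such sets, and so on.
Ferro and Omodeo \cite{FO78} gave a decision procedure for a language with two
sorts, and quantified languages with three sorts are studied in
\cite{CN13,CN15}. In \cite{CN12}, Cantone and Nicolosi Asmundo proved the
decidability of $\QLQSR$, which has four sorts and terms for Kuratowski pairs.
They also singled out \textsf{NP}-complete fragments $(\QLQSR)^h$, in which
quantifiers range over objects of bounded size, and applied them to the modal
logic $\mathsf{K45}$. The language has since been used to represent description
logics \cite{CLNS15}.

The fourth sort serves to hold binary relations. A relation may be the subject of
a formula, but it may also be a mere auxiliary. A graph, for instance, is a
family of two-element sets, so three sorts suffice to present it. Yet the usual
way to say that it is chordal, or that it is a comparability graph, is to
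postulate an ordering or an orientation. This suggests a question which, to our
knowledge, has not been raised: \emph{does the fourth sort allow one to say
anything new about the first three?}

One would expect so even for graphs. By Ramsey's theorem, finitely many families
of small sets are homogeneous on a large part of any sufficiently large domain,
and there no quantifier-free formula can tell $(u,v)$ from $(v,u)$. Hence not
even a linear order can be coded directly by such families. We will prove,
however, that the answer is negative for every fragment $(\QLQSR)^h$. Whatever
one of its formulae says about variables of sorts 0, 1, and 2 can be said, on the
same domain and with auxiliary variables, by a three-sorted $\QLQSR$-formula
without pairs (Theorem~\ref{thm:main}). For the whole of $\QLQSR$ the answer is
positive (Theorem~\ref{thm:full}).

The translation orders the domain and records, for each small set, the
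isomorphism type of the ordered structure induced on it. It does not record which
element occupies which position. The main point is that any assignment of types
which comes from an ordered structure locally also comes from one globally
(Theorem~\ref{thm:glue}). The closest earlier results belong to the theory of
relations. Ille \cite{Ille92} proved that a finite ordered structure is
determined, up to isomorphism, by the types attached to its subsets of bounded
size. That is a uniqueness statement, whereas we need existence. Frasnay
\cite{Fra65} proved a gluing theorem for linear orders that agree locally up to a
fixed permutation group. The twin relation that we use is a variant of the
equivalence underlying monomorphic decompositions \cite{PT13,OP14}.

The same argument applies to strict NP, or SNP, the existential second-order
logic with a universal first-order part \cite{FV98}. As observed by
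Guzm\'an-Pro \cite{GP24}, SNP is the common framework for descriptions of graph
classes by forbidden orientations \cite{Skr82}, orderings \cite{Dam90}, and edge
colourings \cite{BGJH25}. Kun and Ne\v{s}et\v{r}il \cite{KN07}, building on
\cite{FV98}, showed that forbidden colourings suffice up to polynomial-time
reductions, which alter the input structure. On graphs, digraphs, and hypergraphs
of bounded rank we obtain logical equivalence: every SNP property can be
described by colouring small \emph{unordered} sets of vertices of the given
structure (Theorem~\ref{thm:snp}). Proposition~\ref{prop:sharp} shows that our
bound on the size of these sets is optimal, and that the result does not extend
to all relational structures.

\section{The language $\QLQSR$}\label{sec:language}

We first recall the definitions of \cite{CN12} and then make our question precise.

\subsection{The unrestricted language $\QLQS$}

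\paragraph{Syntax.}
There are variables $x,y,z,\ldots$ of sort 0 and variables $X^i,Y^i,Z^i,\ldots$
of sort $i$, for $i=1,2,3$. The terms $T^2,U^2$ of sort 2 are the variables of
sort 2 and the \emph{pair terms} $\langle x,y\rangle$. The \emph{atoms} are
\[
x=y,\quad x\in X^1,\quad X^1=Y^1,\quad X^1\in X^2,\quad T^2=U^2,\quad T^2\in X^3,
\]
and the first two kinds are said to have \emph{level 0}. For $i=1,2,3$, a
\emph{purely universal formula of level $i$} consists of a prefix of universal
quantifiers over variables of sort $i-1$, followed by a \emph{matrix}, which is a
propositional combination of atoms and purely universal formulae of lower levels.
A \emph{formula} is a propositional combination of atoms and purely universal
formulae. Connectives other than $\neg,\wedge,\vee$ are abbreviations. An
occurrence of a subformula is \emph{negative} if it lies under an odd number of
negations, and \emph{positive} otherwise.

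\paragraph{Semantics.}
An \emph{interpretation} $\model=(D,M)$ has a nonempty domain $D$. Variables of
sorts $0,1,2,3$ take their values in $D$, $\pow(D)$, $\pow(\pow(D))$, and
$\pow(\pow(\pow(D)))$, respectively, and quantifiers range over all values of the
appropriate sort. The value of $\langle x,y\rangle$ is $\{\{Mx\},\{Mx,My\}\}$.

\subsection{The language $\QLQSR$ and its fragments}

A formula belongs to $\QLQSR$ if it obeys two restrictions.
\begin{description}
\item[Restr.\ I.] If $(\forall z_1)\ldots(\forall z_n)\varphi_0$ occurs
negatively in the matrix of a subformula
$(\forall Z^1_1)\ldots(\forall Z^1_m)\varphi_1$, then $\varphi_0$ has only atoms
of level 0 and $\neg\varphi_0\rightarrow\bigwedge_{i,j}z_i\in Z^1_j$ is valid.
Such an occurrence is called \emph{linked}.
\item[Restr.\ II.] In the matrix of a purely universal subformula of level 3,
those of level 2 occur only positively. Outside the latter, any one of level 1
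that occurs negatively has the form
$(\forall z_1)\ldots(\forall z_n)\neg\bigwedge_{i,j=1}^{n}\langle z_i,z_j\rangle=Y^2_{ij}$.
\end{description}

Let $h\geq 2$, and let $\pow_{<h}(s)$ be the set of subsets of $s$ with fewer
than $h$ elements. A \emph{$(\QLQSR)^h$-formula} is a $\QLQSR$-formula with
designated variables $X^1_U$, $X^2_{<h}$, $X^3_{<h}$, whose quantifier prefixes
have length at most $h$, and which is the conjunction of:
\begin{itemize}
\item formulae stating that $X^1_U=D$, $X^2_{<h}\subseteq\pow_{<h}(D)$, and
$X^3_{<h}\subseteq\pow_{<h}(X^2_{<h})$;
\item for each other free $X^2$, a formula stating $X^2\subseteq X^2_{<h}$ or one
stating $X^2\in X^3_{<h}$, and for each other free $X^3$, a formula stating
$X^3\subseteq X^3_{<h}$;
\item a formula whose quantifiers of sorts 1 and 2 are relativized to $X^2_{<h}$
and $X^3_{<h}$, respectively.
\end{itemize}
In the formulae of the first two items, written out in \cite[Section~4.1]{CN12},
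each quantifier of positive sort is relativized to a free variable or to a member
of $X^3_{<h}$.

\begin{definition}
A $\QLQSR$-formula is \emph{three-sorted} if it contains no variable of sort 3,
no pair term, and no quantifier of sort 2.\footnote{This sublanguage differs from
the language $3\mathit{LQS}^R$ of \cite{CN13}, which has another linking
condition and imposes it on positive occurrences as well.}
\end{definition}

\begin{definition}
Let $\W$ be a finite set of variables. Formulae $\varphi$ and $\psi$ \emph{agree}
on an assignment to $\W$ over a domain $D$ if this assignment extends to a model
of $\varphi$ with domain $D$ exactly when it extends to a model of $\psi$ with
domain $D$. They are \emph{equivalent on $\W$} if they agree on all assignments
to $\W$ over all domains. Free variables outside $\W$ are called
\emph{auxiliary}.
\end{definition}

\section{A local-to-global property for ordered structures}\label{sec:glue}

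This section is purely combinatorial. We proceed as follows:
\begin{enumerate}
\item[(i)] we show that the types of small subsets determine the order of a
finite structure up to exchanges of indistinguishable elements;
\item[(ii)] we show that, once a convention is fixed for such elements, the order
of any two elements can be read from a set of bounded size, and we use this to
assemble a global order.
\end{enumerate}

\subsection{Labellings and their realizations}

Fix $k\geq 2$, a finite signature $\sigma$ of relation symbols with arities
between 1 and $k$, and a subset $\beta\subseteq\sigma$ of symbols of arity at
most 2. We write $A+u$ for $A\cup\{u\}$ and $A-u$ for $A\setminus\{u\}$.

An \emph{ordered structure} is a $\sigma$-structure together with a linear order
on its domain. A \emph{type of size $j$} is a $\sigma$-structure on
$\{1,\ldots,j\}$. The \emph{type of} a $j$-element subset of an ordered structure
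is the copy of the induced substructure under the increasing bijection onto
$\{1,\ldots,j\}$. If $T$ is a type, $\partial_iT$ is the type obtained by
deleting its $i$-th element and renumbering.

\begin{definition}
A \emph{labelling} of a set $V$ is a pair $(t,\Base)$, where $t$ assigns a type
of size $|X|$ to each $X\subseteq V$ with $|X|\leq k+1$, and $\Base$ is a
$\beta$-structure on $V$. A \emph{realization} of $B\subseteq V$ is an ordered
structure on $B$ in which each $X\subseteq B$ with $|X|\leq k+1$ has type $t(X)$,
and whose $\beta$-reduct is the restriction $\Base|B$.
\end{definition}

Fix a labelling of $V$. Restrictions of realizations are realizations. A
realization is determined by its order, since the relations holding on a tuple
can then be read from the label of its set of entries.

Elements $u,v\in B$ are \emph{twins in $B$}, written $u\sim_B v$, if $u=v$ or the
transposition $(u\;v)$ preserves the labels of the subsets of $B$ and is an
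automorphism of $\Base|B$. Since $(u\;w)=(u\;v)(v\;w)(u\;v)$ for distinct
$u,v,w$, this is an equivalence relation. We denote the class of $u$ by $[u]_B$.
The following facts are immediate.
\begin{enumerate}
\item[(A)] Twins in $B$ are twins in every subset of $B$ containing them.
\item[(B)] If $B$ is finite, any permutation preserving each class of $\sim_B$
carries realizations of $B$ to realizations of $B$.
\item[(C)] If $u\not\sim_B v$, there is a set $A\subseteq B\setminus\{u,v\}$ with
$|A|\leq k$ such that $u$ and $v$ are not twins in $A+u+v$. We call any such set
a \emph{separator} of $u$ and $v$.
\end{enumerate}

\subsection{Uniqueness up to twins}

\begin{lemma}\label{lem:unique}
Any two realizations of a finite set $B$ are carried to one another by a
permutation preserving each class of $\sim_B$. In particular, they are
isomorphic, and each class occupies the same set of positions in both.
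\end{lemma}

\begin{proof}
Suppose that their orders $<$ and $<'$ are distinct. Let $u$ and $v$,
respectively, be the elements at the first position where the two increasing
enumerations differ, and let $I$ be the set of elements before that position.
Thus $u<v$ and $v<'u$. It suffices to prove that $u\sim_B v$. Indeed, applying
$(u\;v)$ to the second realization then lengthens the common initial segment, and
we can repeat the argument. Let $A\subseteq B\setminus\{u,v\}$.

\emph{Case $|A|<k$.} Put $i=|A\cap I|+1$. The $i$-th element of $A+u+v$ is $u$
with respect to $<$, and $v$ with respect to $<'$. Hence
\[
t(A+v)=\partial_i\,t(A+u+v)=t(A+u).
\]

\emph{Case $|A|=k$.} A type $T$ of size $k+1$ is determined by the word
$(\partial_1T)\cdots(\partial_{k+1}T)$, because all arities are at most $k$. In
any realization, the word of $t(X)$ lists the labels $t(X-x)$ in increasing order
of $x\in X$. Let $w_u$ and $w_v$ be the words of $t(A+u)$ and $t(A+v)$, and put
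$c=t(A)$. By the previous case, $t(A-a+u)=t(A-a+v)$ for all $a\in A$.

Read both words in the order $<$. They consist of these $k$ letters in the same
succession, with one further letter $c$ inserted. As $u<v$, the word $w_v$ arises
from $w_u$ by moving an occurrence of $c$ zero or more places to the right.
Reading them in the order $<'$ shows that $w_u$ arises from $w_v$ in the same
way. Such a move either leaves a word unchanged or strictly increases the sum of
the positions at which $c$ occurs. Therefore $w_u=w_v$, and $t(A+u)=t(A+v)$.

It remains to consider $\Base$. Whenever $t(X)=t(Y)$, the increasing bijection
from $(X,<)$ to $(Y,<')$ is an isomorphism from $\Base|X$ to $\Base|Y$. For
$X=Y=\{u,v\}$ it exchanges $u$ and $v$. For $X=\{x,u\}$ and $Y=\{x,v\}$, with
$x\neq u,v$, it fixes $x$, which comes first in both sets if $x\in I$ and last in
both otherwise. As the relations of $\Base$ are at most binary, $(u\;v)$ is an
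automorphism of $\Base|B$.
\end{proof}

For $\beta=\emptyset$, the isomorphism statement is Ille's reconstruction theorem
\cite{Ille92}, here with the threshold $k+1$.

Twin classes need not be intervals. For example, if $u<v<w$ and $\{u,w\}$ is the
only edge of a graph on these three vertices, then $u$ and $w$ are twins, but $v$
is not their twin. The next two lemmas control this phenomenon.

\begin{lemma}\label{lem:uniform}
In a realization of a finite set $B$, let $u<w$ be twins in $B$. Let
$X,Y\subseteq B$ satisfy $|X|=|Y|\leq k+1$ and $X\setminus[u,w]=Y\setminus[u,w]$.
If neither $X$ nor $Y$ contains both $u$ and $w$, then $t(X)=t(Y)$.
\end{lemma}

\begin{proof}
Put $O=X\setminus[u,w]$ and $p=|X|-|O|$. We may assume that $p\geq 1$. Let $J$ be
the open interval between $u$ and $w$.

Suppose first that $|X|\leq k$. For $P\subseteq J$ with $|P|=p-1$, put
\[
g(P)=t((O\cup P)+u)=t((O\cup P)+w).
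\]
Let $Q=\{q_1<\cdots<q_p\}\subseteq J$. The sets $(O\cup Q)+u$ and $(O\cup Q)+w$
have the same label. So the map that fixes $O$ and sends $u,q_1,\ldots,q_p$ to
$q_1,\ldots,q_p,w$ is an isomorphism. Deleting an element and its image, we get
\[
t(O\cup Q)=g(Q-q_1)=g(Q-q_2)=\cdots=g(Q-q_p).
\]
Any two $(p-1)$-element subsets of $J$ are connected by exchanges of single
elements. Hence $g$ is constant, and both $t(X)$ and $t(Y)$ equal its value.

If $|X|=k+1$, the increasing bijection from $X$ to $Y$ fixes $O$. By the case
just treated, it maps each $k$-element subset to a set of the same type. It is
therefore an isomorphism.
\end{proof}

\begin{lemma}\label{lem:between}
Let $B$ be a finite set containing $u$, $v$, and a separator $A$ of $u$ and $v$.
If, in some realization of $B$, an element of $[v]_B$ lies between two elements
of $[u]_B$, then $[u]_B\subseteq A+u$.
\end{lemma}

\begin{proof}
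Assume, for a contradiction, that $w\in[u]_B\setminus(A+u)$. The two classes are
distinct, so by (B) there is a realization in which $u<v<w$. Since
$w\notin A+u+v$, Lemma~\ref{lem:uniform} gives $t(A'+u)=t(A'+v)$ for every
$A'\subseteq A$. Thus $(u\;v)$ preserves the labels within $A+u+v$.

We check that it also preserves $\Base$ on this set. If $x\in A$ lies outside
$[u,w]$, the increasing bijection from $\{x,u\}$ to $\{x,v\}$ is an isomorphism
fixing $x$. Next, the increasing bijection from $\{u,v\}$ to $\{v,w\}$ is an
isomorphism. Composing it with $(u\;w)$, we see that the exchange of $u$ and $v$
is an automorphism of $\Base|\{u,v\}$. By Lemma~\ref{lem:uniform}, all
two-element subsets of $[u,w]-w$ have the type of $\{u,v\}$. Hence every
bijection between two of them preserves $\Base$, which covers the remaining
pairs.

So $u$ and $v$ are twins in $A+u+v$, contrary to the choice of $A$.
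\end{proof}

\subsection{Construction of a global realization}

\begin{theorem}\label{thm:glue}
Let $(t,\Base)$ be a labelling of a finite or infinite set $V$. If every subset
of $V$ with at most $3k^4$ elements has a realization, then so does $V$.
\end{theorem}

\begin{proof}
Write $\sim$ for $\sim_V$, and fix an arbitrary linear order $\prec$ on $V$. Call
a realization \emph{normal} if its order agrees with $\prec$ on any two of its
elements that are related by $\sim$. By (A) and (B), a finite set that has a
realization has a normal one. Restrictions of normal realizations are normal.

For each unordered pair $\{u,v\}$ with $u\not\sim v$, choose a separator
$A_{uv}$. Form $W_{uv}$ from $A_{uv}+u+v$ by adding a separator of $y$ and $a$,
for every $y\in\{u,v\}$ and every $a\in A_{uv}$ with $y\not\sim a$. Besides $u$
and $v$, this set has at most $2k^2+k$ elements.

\medskip\noindent
\emph{Claim. All normal realizations of $W=W_{uv}$ order $u$ and $v$ in the same
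way.}

Let $p$ and $p'$ give the positions of the elements in two of them. By
Lemma~\ref{lem:unique}, the sets
\[
P=p([u]_W)=p'([u]_W)\qquad\text{and}\qquad Q=p([v]_W)=p'([v]_W)
\]
are well defined. They are disjoint because $A_{uv}\subseteq W$.

Suppose that a member of $Q$ lies between $p(u)$ and $p'(u)$.
Lemma~\ref{lem:between} gives $[u]_W\subseteq A_{uv}+u$. By the construction of
$W$, every element of $[u]_W$ is then a twin of $u$ in $V$. Both realizations
therefore list $[u]_W$ in the order $\prec$ on the positions $P$. Hence
$p(u)=p'(u)$, a contradiction. Symmetrically, no member of $P$ lies between
$p(v)$ and $p'(v)$. It follows that
\[
p(u)<p(v)\iff p'(u)<p(v)\iff p'(u)<p'(v),
\]
which proves the claim.

\medskip
For distinct $u,v\in V$, let $u<v$ mean $u\prec v$ if $u\sim v$. Otherwise let it
mean that $u$ precedes $v$ in the normal realizations of $W_{uv}$.

Let $X\subseteq V$ with $|X|\leq k+1$. The union of $X$ and the sets $W_{uv}$,
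for $u\not\sim v$ in $X$, has at most
\[
k+1+\binom{k+1}{2}(2k^2+k)\leq 3k^4
\]
elements, so it has a normal realization. By the claim, the order of this
realization agrees with $<$ on $X$. Thus $<$ restricts on every such $X$ to the
order of a realization of $X$. As $k+1\geq 3$, the relation $<$ is a linear order
on $V$.

Define the relations of $\sigma$ on each tuple from the label of its set of
entries, enumerated according to $<$. On each $X$ as above, the resulting ordered
structure coincides with the realization just found. It is therefore a
realization of $V$.
\end{proof}

\section{Elimination of ordered pairs}\label{sec:elim}

We first apply Theorem~\ref{thm:glue} to SNP, and then reduce the fragments
$(\QLQSR)^h$ to that case.

\subsection{A normal form for strict NP}

An \emph{SNP sentence} has the form
$(\exists S_1)\ldots(\exists S_m)(\forall z_1)\ldots(\forall z_n)\theta$. Here
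$\theta$ is a quantifier-free first-order formula built from equality, some
\emph{input relations}, and the \emph{witness relations} $S_1,\ldots,S_m$. We
allow relations of arity 0.

A relation is \emph{unordered} if whether it holds on a tuple depends only on the
set of entries of the tuple. An unordered relation of arity $j\geq 1$ is thus the
same as a family of nonempty sets with at most $j$ elements. We say that a
sentence \emph{has unordered witnesses} if $S_1,\ldots,S_m$ are required to be
unordered, which is itself a universal condition.

\begin{theorem}\label{thm:snp}
Let $k\geq 2$, and let $\Phi$ be an SNP sentence with $n$ individual variables,
whose input and witness relations have arity at most $k$. There is an SNP
sentence $\Phi'$ with unordered witnesses of arity at most $k+1$ that is
equivalent to $\Phi$ on every structure, finite or infinite, whose input
relations of arity greater than 2 are unordered. It has $\max(n,3k^4)$ individual
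variables and, for fixed $k$ and $n$, is computable in polynomial time.
\end{theorem}

\begin{proof}
Relations of arity 0 are carried over unchanged, so we may fix their values. Let
$\sigma$ consist of the other input and witness symbols, and let $\beta$ consist
of the input symbols of arity 1 or 2. Put $N=\max(n,3k^4)$.

For each $R\in\sigma$, of arity $r$ say, each $1\leq j\leq k+1$, and each
$\bar\imath\in\{1,\ldots,j\}^r$, introduce a family $F_{R,j,\bar\imath}$. These
families are the witnesses of $\Phi'$. They encode a map $t$ as follows: for
$|X|=j$, the relation $R(\bar\imath)$ holds in $t(X)$ exactly when
$X\in F_{R,j,\bar\imath}$. With the $\beta$-reduct of the input structure, this
gives a labelling of the domain. The sentence $\Phi'$ states:
\begin{quote}
for all $y_1,\ldots,y_N$, the set $\{y_1,\ldots,y_N\}$ has a realization that
agrees with the given structure on all input relations and satisfies
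$(\forall z_1)\ldots(\forall z_n)\theta$.
\end{quote}
The condition on $y_1,\ldots,y_N$ is quantifier-free. It is a disjunction over
the ways of listing their distinct values, and, once a listing is fixed, each
atomic fact about the candidate realization is read from one of the families
$F_{R,j,\bar\imath}$. For fixed $k$ and $n$, the number of atoms in this formula
is linear in the length of $\Phi$.

If $\Phi$ holds, choose witnesses for it, order the domain arbitrarily, and label
each set with its type. Then $\Phi'$ holds.

Conversely, suppose that $\Phi'$ holds. Theorem~\ref{thm:glue} gives a
realization $\Str$ of the whole domain. By Lemma~\ref{lem:unique}, for
$1\leq|B|\leq N$ the restriction $\Str|B$ is isomorphic to the realization of $B$
provided by $\Phi'$. Hence $\Str$ satisfies
$(\forall z_1)\ldots(\forall z_n)\theta$.

We must still check that $\Str$ has the given input relations. For those in
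$\beta$ this is part of the definition of a realization. Let $R$ be any other
input relation, and let $B$ be the set of entries of a tuple $\bar b$. The
isomorphism above is a permutation $\pi$ of $B$, and $R(\bar b)$ holds in $\Str$
exactly when $R(\pi\bar b)$ holds in the given structure. Since $R$ is unordered
there, this is equivalent to $R(\bar b)$. So $\Str$ supplies witnesses for
$\Phi$.
\end{proof}

\begin{corollary}
Let $\mathcal{C}$ be the class of graphs that admit a linear ordering avoiding
finitely many given induced patterns. Then there are finitely many colours and
finitely many coloured patterns such that a graph lies in $\mathcal{C}$ exactly
when its sets of at most three vertices can be coloured without inducing any of
these patterns. The same holds with an orientation, or any fixed number of binary
relations, in place of the ordering.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:snp} with $k=2$. Colour a set by the witness families to
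which it belongs, and forbid the coloured graphs on at most $N$ vertices that
violate the first-order part of $\Phi'$.
\end{proof}

\subsection{The fragments $(\QLQSR)^h$}

Let $\varphi$ be a $(\QLQSR)^h$-formula and let $\W$ be a set of free variables
of $\varphi$. An assignment to $\W$ is \emph{relational} if each variable of sort
3 in $\W$ denotes a set of Kuratowski pairs. It is \emph{admissible} if, in
addition, each variable of sort 2 in $\W$ denotes a family of sets with at most
$h$ elements.

\begin{lemma}\label{lem:fo}
There are a finite list $\bar c$ of variables of sort 0, including those in $\W$,
and an SNP sentence $\Phi$ with input relations
\begin{equation}\label{eq:inputs}
z=c,\qquad z\in X^1,\qquad \{z_1,\ldots,z_j\}\in X^2,\qquad
\langle z_1,z_2\rangle\in X^3,
\end{equation}
for $c$ in $\bar c$, $X^1,X^2,X^3\in\W$, and $0\leq j\leq h$, with the following
property. An admissible assignment extends to a model of $\varphi$ if and only if
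$\Phi$ holds for some values of the variables of $\bar c$ outside $\W$. The
arities and the number of individual variables of $\Phi$ are bounded in terms of
$h$, and for fixed $h$ the construction takes polynomial time.
\end{lemma}

\begin{proof}
Rename bound variables so that they are distinct from each other and from the
free ones. We refer to free variables of sort 0 as constants.

An \emph{enumeration} of sort 0 is a variable of sort 0. For $i=0,1$, an
enumeration of sort $i+1$ is an expression $\{s_1,\ldots,s_j\}$, where
$0\leq j\leq h$ and $s_1,\ldots,s_j$ are enumerations of sort $i$. Pair terms are
a special case. There are finitely many shapes of enumerations, each with at most
$h^2$ places for variables. Equalities and memberships between enumerations are
propositional combinations of equalities of sort 0.

Call the possible values of enumerations \emph{small}. Call an interpretation
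\emph{bounded} if the free variables of $\varphi$ of positive sort have only
small members. Every model of $\varphi$ is bounded. Moreover, in a bounded
interpretation the quantifiers of $\varphi$ can be restricted to small values
without changing its truth value. We construct $\Phi$ in five steps.

\begin{description}
\item[Step 1:] For each free variable $X$ of positive sort and each shape $s$ of
the sort below, introduce a relation for $s(\bar z)\in X$. If $X\notin\W$, these
are witness relations, and we add universal axioms saying that they treat
enumerations of equal value alike. If $X\in\W$, they have quantifier-free
definitions from (\ref{eq:inputs}). For sort 3 the definition is
\[
\bigvee_{i,j}\bigl(s(\bar z)=\langle z_i,z_j\rangle\wedge\langle z_i,z_j\rangle\in X\bigr).
\]
Choices of constants and of witnesses satisfying the axioms now correspond to
bounded extensions of the given assignment.

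\item[Step 2:] For each free variable $X$ of sort 1 or 2, introduce $h^2$ new
constants $\bar c_X$ and, for each shape $s$ of that sort, a witness relation
$E_X(s(\bar z))$. Add an axiom stating that one of the following holds:
\begin{itemize}
\item $X$ has $h+1$ distinct members, and $E_X$ holds of no enumeration;
\item for some shape $s_0$, the members of $X$ are exactly those of
$s_0(\bar c_X)$, and $E_X$ holds exactly of the enumerations equal to
$s_0(\bar c_X)$.
\end{itemize}
In every bounded interpretation this axiom can be satisfied, and it forces
$E_X(s)$ to mean $s=X$.

Next, replace each atom $X=Y$ or $X\in Y$ between free variables of positive sort
by a witness of arity 0. Add an axiom equating this witness, respectively, with
the universal sentence ``$s\in X\leftrightarrow s\in Y$ for all $s$'' or with the
existential sentence ``$E_X(s)\wedge s\in Y$ for some $s$''. In negation normal
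form, none of our axioms has an existential quantifier in the scope of a
universal one.

\item[Step 3:] Replace each quantifier $(\forall Z)$ of positive sort in
$\varphi$ by a conjunction, over the shapes $s$, of quantifiers
$(\forall\bar z)$, substituting $s(\bar z)$ for $Z$. Every atom now has a
quantifier-free translation by Steps 1 and 2. In particular,
$X^1\in\{s_1,\ldots,s_j\}$ becomes $\bigvee_iE_{X^1}(s_i)$.

\item[Step 4:] Move negations inwards. By Restrictions I and II, an existential
quantifier in the scope of a universal one can arise in only two ways.
\begin{itemize}
\item It comes from a linked formula. Then any satisfying values lie in $Z^1_1$,
so they are entries of the enumeration substituted for $Z^1_1$.
\item It comes from a formula
$(\exists z_1)\ldots(\exists z_n)\bigwedge_{i,j}\langle z_i,z_j\rangle=Y^2_{ij}$.
Then $Y^2_{ii}=\{\{z_i\}\}$. So $z_i$ is an entry of the enumeration substituted
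for $Y^2_{ii}$ if this variable is bound, and one of the constants
$\bar c_{Y^2_{ii}}$ if it is free.
\end{itemize}
In both cases, replace the quantifiers by a disjunction over these candidates.
Replace all remaining existentially quantified variables, including those in the
axioms, by new constants.

\item[Step 5:] Working from the inside out, replace each subformula
$(\forall\bar z)\eta(\bar y,\bar z)$ by a new witness $P(\bar y)$, and add the
axiom $(\forall\bar y)(\forall\bar z)(P(\bar y)\rightarrow\eta)$. This is correct
because all these subformulae occur positively. The list $\bar y$ consists of the
variables bound further out, so its length is bounded in terms of $h$.

Finally, replace each atom $\alpha(\bar z,c_1,\ldots,c_r)$ containing constants
by a new witness $P_\alpha(\bar z)$, with the axiom
\[
(\forall\bar z)(\forall y_1)\ldots(\forall y_r)
\Bigl(\bigwedge_i y_i=c_i\rightarrow
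\bigl(P_\alpha(\bar z)\leftrightarrow\alpha(\bar z,y_1,\ldots,y_r)\bigr)\Bigr).
\]
\end{description}
We obtain a conjunction of universal sentences in which constants occur only in
atoms $z=c$. Each has a number of variables bounded in terms of $h$, and they can
share a single prefix. This gives $\Phi$. As purely universal formulae are nested
to depth at most 3, each step multiplies the number of symbols by a factor
depending only on $h$.
\end{proof}

The answer to our question for the bounded fragments now follows.

\begin{theorem}\label{thm:main}
Let $h\geq 2$, let $\varphi$ be a $(\QLQSR)^h$-formula, and let $\W$ be a set of
its free variables.
\begin{enumerate}
\item[(a)] If $\W$ contains no variable of sort 3, then $\varphi$ is equivalent
on $\W$ to a three-sorted $\QLQSR$-formula $\psi$.
\item[(b)] In general, $\varphi$ agrees on all relational assignments to $\W$
with a $\QLQSR$-formula $\psi$ that has no auxiliary variable of sort 3 and no
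quantifier of sort 2.
\end{enumerate}
The quantifier prefixes of $\psi$ have length bounded in terms of $h$, and for
fixed $h$ the formula $\psi$ is computable in polynomial time.
\end{theorem}

\begin{proof}
Let $\Phi$ be given by Lemma~\ref{lem:fo}, and let $k\geq h$ bound its arities.
Each relation in (\ref{eq:inputs}) is unordered or at most binary, so
Theorem~\ref{thm:snp} applies. Regard the witness families of $\Phi'$ as new
variables of sort 2, and write each witness of arity 0 as $\emptyset\in Y^2$,
with $Y^2$ new. The first-order part of $\Phi'$ becomes
$(\forall y_1)\ldots(\forall y_N)\theta'$. Apart from atoms of $\QLQS$, the
formula $\theta'$ contains only expressions
\begin{equation}\label{eq:enum}
\{y_i:i\in J\}\in Y^2,\qquad J\subseteq\{1,\ldots,N\},\quad |J|\leq k+1 .
\end{equation}
To remove them, take new variables $C^2_0,\ldots,C^2_{k+1}$ and the formulae
\[
\gamma_j\equiv(\forall Z^1)\Bigl(Z^1\in C^2_j\leftrightarrow
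(\forall z_0)\ldots(\forall z_j)\,\neg\Bigl(\bigwedge_i z_i\in Z^1\wedge
\bigwedge_{i<i'}z_i\neq z_{i'}\Bigr)\Bigr).
\]
These obey Restriction I and state that $C^2_j=\pow_{<j+1}(D)$. In their
presence, $Z^1=\{y_i:i\in J\}$ is equivalent to a quantifier-free formula
$\varepsilon_J(Z^1)$. This formula says that $y_i\in Z^1$ for all $i\in J$, and
that $Z^1\in C^2_j$, where $j$ is the number of distinct values among these
$y_i$.

Let $J_1,\ldots,J_m$ list the index sets in (\ref{eq:enum}), and obtain
$\theta''$ from $\theta'$ by writing $Z^1_r$ for $\{y_i:i\in J_r\}$. Let $\psi$
be the conjunction of $\gamma_0,\ldots,\gamma_{k+1}$, of the formulae
$(\forall Z^1)(Z^1\in X^2\rightarrow Z^1\in C^2_h)$ for $X^2\in\W$, and of
\[
(\forall Z^1_1)\ldots(\forall Z^1_m)\,(\forall y_1)\ldots(\forall y_N)
\Bigl(\bigwedge_{r=1}^m\varepsilon_{J_r}(Z^1_r)\rightarrow\theta''\Bigr).
\]
The subformula of level 1 occurs positively here, so $\psi$ belongs to $\QLQSR$.

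By Lemma~\ref{lem:fo} and Theorem~\ref{thm:snp}, $\varphi$ and $\psi$ agree on
admissible assignments. A relational assignment that is not admissible extends to
a model of neither. Pair terms and variables of sort 3 occur in $\psi$ only in
atoms $\langle y,y'\rangle\in X^3$ with $X^3\in\W$. This proves both (a) and (b).
\end{proof}

Part (b) covers Kripke frames and models: any property of them defined in
$(\QLQSR)^h$ can be defined in $\QLQSR$ with the accessibility relation as the
only variable of sort 3. Note that the formulae $\gamma_j$ have an unrelativized
quantifier, so we do not claim that $\psi$ itself lies in one of the fragments
$(\QLQSR)^{h'}$.

\section{Limits of the elimination}\label{sec:limits}

\subsection{The whole language $\QLQSR$}

Let $\W=\{X^1,X^2,Y^2\}$. For $u,v\in X^1$, draw an arc from $u$ to $v$ if $u$
belongs to a member of $X^2$ and $v$ to a member of $Y^2$ such that these two
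members are disjoint. The acyclicity of this digraph is expressed by the
following $\QLQSR$-formula $\omega$. It is the conjunction of formulae of level 1
making the relation $\langle z_1,z_2\rangle\in X^3_R$ irreflexive and transitive,
and of
\begin{multline*}
(\forall Z^1_1)(\forall Z^1_2)\Bigl(\bigl(Z^1_1\in X^2\wedge Z^1_2\in Y^2\wedge
(\forall z)\neg(z\in Z^1_1\wedge z\in Z^1_2)\bigr)\\
\rightarrow(\forall z_1)(\forall z_2)\Bigl(\bigwedge_{i=1,2}(z_i\in Z^1_i\wedge z_i\in X^1)
\rightarrow\langle z_1,z_2\rangle\in X^3_R\Bigr)\Bigr).
\end{multline*}

\begin{theorem}\label{thm:full}
No three-sorted formula agrees with $\omega$ on all assignments to $\W$ over
finite domains. This remains true if terms $\{x_1,\ldots,x_j\}$ may take the
place of variables of sort 1 in atoms.
\end{theorem}

\begin{proof}
We combine the relativization technique of \cite[Section~3.2]{CN12} with Ramsey's
theorem. Suppose that $\psi$ is such a formula. Atoms $x\in\{x_1,\ldots,x_j\}$
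can be rewritten with equalities. Pass to disjunctive normal form, replace the
variables of negated prefixes by new free variables, and repeat once. In this way
we may assume that $\psi$ is a disjunction of conjunctions of quantifier-free
literals and purely universal formulae. Let $\ell\geq 2$ exceed the length of
every prefix and of every term $\{x_1,\ldots,x_j\}$ in $\psi$.

We use three further numbers, chosen in this order. The number $b$ bounds the
size of the set $C$ below and depends only on $\psi$. The number $p$ is large
enough for the application of Ramsey's theorem below. The number $r>b$ is large
in terms of $b$ and $p$.

\paragraph{An acyclic instance.}
Let $D$ be the disjoint union of $P=\{1,\ldots,p\}$ and a set $T$ with $2r$
elements. For all $S_0\subseteq T_0\subseteq T$ with $|T_0|\leq b$, and all $u<v$
in $P$, choose an $r$-element set $S=S(T_0,S_0,u,v)\subseteq T$ with
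$S\cap T_0=S_0$. There are polynomially many choices to make, as a function of
$r$, and exponentially many candidates for each. So we can take all the chosen
sets to be distinct.

Let $X^1$ denote $P$. For each chosen $S=S(T_0,S_0,u,v)$, put $S+u$ in $X^2$ and
$(T\setminus S)+v$ in $Y^2$. If $S+u$ and $(T\setminus S')+v'$ are disjoint, then
$S=S'$, so $u<v'$. Hence the digraph is acyclic, and the assignment extends to a
model $\model=(D,M)$ of some disjunct $\psi_0$ of $\psi$.

Call $P$ and the values of the free variables of sort 1 of $\psi_0$ the
\emph{named} sets. The \emph{colour} of a set $U\subseteq D$ records to which of
$X^2$, $Y^2$, and the other variables of sort 2 of $\psi_0$ it belongs.

\paragraph{Construction of a smaller domain.}
Let $C_0$ consist of:
\begin{itemize}
\item the values of the free variables of sort 0 of $\psi_0$;
\item $\min(\ell,|U|)$ elements of each named set $U$, and an element of the
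symmetric difference of any two distinct named sets;
\item the entries of one falsifying tuple for each linked formula and each
assignment of named sets to its variables $Z^1_1,\ldots,Z^1_m$ that makes it
false.
\end{itemize}
Partition $T\setminus C_0$ into \emph{regions} according to membership in the
named sets. Call a region \emph{large} if it has more than $\ell2^\ell$ elements.
Obtain $C$ from $C_0$ by adding $\ell2^\ell$ elements of each large region and
all elements of the other regions. Then $|C|\leq b$ for a suitable $b$ depending
only on $\psi$. Since $|T|>b$, some region is large.

Put $T_0=C\cap T$. Choose $S_1,\ldots,S_\ell\subseteq T_0$ so that, in every
large region, each of the $2^\ell$ patterns of membership in these sets occurs on
$\ell$ elements of $T_0$. Write $S_i^{uv}$ for $S(T_0,S_i,u,v)$.

By Ramsey's theorem, with a number of colours bounded in terms of $\psi$, there
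is a set $H=\{d_1<\cdots<d_\ell\}\subseteq P\setminus C$ such that:
\begin{enumerate}
\item[(H1)] each named set contains $H$ or is disjoint from it;
\item[(H2)] for $C'\subseteq C$ and $U\subseteq H$, the colour of $C'\cup U$
depends only on $C'$ and $|U|$;
\item[(H3)] for $u<v$ in $H$, the colours of $S_i^{uv}+u$ and of
$(T\setminus S_i^{uv})+v$ depend only on $i$.
\end{enumerate}
Put $D^*=C\cup H$ and $d_{\ell+1}=d_1$.

\paragraph{A cyclic instance.}
For $i=1,\ldots,\ell$, let
\[
A_i=S_i+d_i,\qquad B_i=(T_0\setminus S_i)+d_{i+1}.
\]
These $2\ell$ sets are distinct, because some region is large. By (H1), they
differ from the traces on $D^*$ of the named sets. Call these sets and these
traces \emph{special}.

Define $\model^*$ on $D^*$ as follows. Free variables of sort 0 keep their
values, and those of sort 1 denote the traces of their values. Variables of sort
2 are interpreted by giving a colour to each subset of $D^*$. The trace of a
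named set receives the colour of that named set, which is unique by the choice of
$C_0$. The sets $A_i$ and $B_i$ receive the two colours in (H3), respectively.
Every other set keeps its colour.

Then $A_i\in M^*X^2$, $B_i\in M^*Y^2$, and $A_i\cap B_i=\emptyset$. So
$d_1,\ldots,d_\ell$ form a directed cycle. We reach a contradiction by showing
that $\model^*\models\psi_0$.

\paragraph{Verification.}
Fix $j\in\{1,\ldots,\ell\}$. Let $\rho$ be the permutation of $D^*$ that fixes
$C$ pointwise and sends $d_{j+1},\ldots,d_\ell,d_1,\ldots,d_j$ to
$d_1,\ldots,d_\ell$. For $i\neq j$ we have $u<v$, where $u=\rho(d_i)$ and
$v=\rho(d_{i+1})$, and we put
\[
e(A_i)=S_i^{uv}+u,\qquad e(B_i)=(T\setminus S_i^{uv})+v.
\]
Let $e$ send the trace of each named set to that set, and let $e(U)=\rho(U)$ if
$U$ is not special. Thus $e$ is defined on all subsets of $D^*$ except $A_j$ and
$B_j$.

By (H1)--(H3), $e$ preserves colours and satisfies $e(U)\cap D^*=\rho(U)$. In
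particular it is injective. Moreover, $e(U)=\rho(U)$ whenever $|U|<\ell$, because
a special set of this size is itself a named subset of $C_0$. Consequently
$(\rho,e)$ carries the values of the free variables of sorts 0 and 1 in
$\model^*$ to their values in $\model$, and preserves the truth and the falsity
of all atoms. Hence the literals and the conjuncts of level 1 of $\psi_0$ hold in
$\model^*$.

Consider a conjunct $(\forall Z^1_1)\ldots(\forall Z^1_m)\varphi_1$ and sets
$U_1,\ldots,U_m\subseteq D^*$. Since $m<\ell$, we can choose $j$ so that $e$ is
defined on all of them. The matrix $\varphi_1$ holds in $\model$ at
$e(U_1),\ldots,e(U_m)$, and each subformula of level 1 that is true there is true
in $\model^*$ at $U_1,\ldots,U_m$. It remains to show that each linked formula
that is false there is also false in $\model^*$. For this it suffices to find a
falsifying tuple inside $D^*$, to which we can apply $\rho^{-1}$. Any falsifying
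tuple $\bar a$ lies in $e(U_1)\cap\cdots\cap e(U_m)$. We distinguish three cases.
\begin{itemize}
\item If some $U_s$ is not special, then $\bar a$ lies in $e(U_s)\subseteq D^*$.
\item If all the $U_s$ are traces of named sets, then $C_0$ contains a falsifying
tuple.
\item Otherwise all the $U_s$ are special, and one of them is some $A_i$ or
$B_i$. The entries of $\bar a$ outside $D^*$ then lie in large regions. Replace
them, injectively, by elements of $T_0$ not occurring in $\bar a$ that lie in the
same regions and in the same sets $e(A_i)$, $i\neq j$. This is possible because
$\bar a$ has fewer than $\ell$ entries. Membership in the sets $e(B_i)$ is then
preserved as well, so all atoms of level 0 keep their truth values.
\end{itemize}
Thus $\model^*\models\psi_0$, as required.
\end{proof}

\subsection{Sharpness of the normal form}

We use the following case of the Ne\v{s}et\v{r}il--R\"odl theorem \cite{NR83}.
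Consider finite linearly ordered sets with two disjoint families of $k$-element
subsets, called red and blue edges. Forbid as induced substructures any list of
such systems in each of which every two elements lie in a common edge. Then, for
all $\mathfrak{A}$ and $\mathfrak{P}$ in the resulting class and every finite
number of colours, the class contains a system $\mathfrak{Q}$ such that every
colouring of the copies of $\mathfrak{A}$ in $\mathfrak{Q}$ is constant within
some copy of $\mathfrak{P}$.

\begin{proposition}\label{prop:sharp}
The following statements hold already on finite structures.
\begin{enumerate}
\item[(a)] For every $k\geq 2$, some SNP sentence with unordered inputs of arity
$k$ and one binary witness is equivalent to no SNP sentence with unordered
witnesses of arity at most $k$.
\item[(b)] Some SNP sentence with one input of arity 4 and one binary witness is
equivalent to no SNP sentence with unordered witnesses, of whatever arity.
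\end{enumerate}
\end{proposition}

\begin{proof}
In each part, suppose that an equivalent sentence $\Psi$ of the stated kind
exists. Let $n$ be its number of individual variables, and let $\ell>\max(n,3)$.

(a) The inputs are the red and the blue edges. A \emph{gadget with apex $a$} is a
$(k+1)$-element set $B$ containing $a$, in which $B-a$ is red and all other
$k$-element subsets are blue. Our sentence says that, in some linear order, the
apex of each gadget is its least element. The systems so ordered form a class to
which the theorem just quoted applies.

Let $\mathfrak{C}$ consist of gadgets $\{a_i,a_{i+1}\}\cup F_i$ with apex $a_i$,
for $i$ modulo $\ell$, where the $F_i$ are disjoint sets of $k-1$ new elements.
It has no other gadgets. Clearly $\mathfrak{C}$ cannot be ordered as required,
whereas its proper substructures can. Let $\mathfrak{P}$ be a suitably ordered
disjoint union of all its substructures with at most $n$ elements.

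Apply the theorem successively to all ordered systems $\mathfrak{A}$ with at most
$k$ elements, and choose witnesses for $\Psi$ on the resulting $\mathfrak{Q}$. We
obtain a copy of $\mathfrak{P}$ on which membership of a set in each witness
depends only on its size and on whether it is red, blue, or neither. Define
witnesses on $\mathfrak{C}$ by the same rule. Every substructure of this
expansion with at most $n$ elements embeds into the expansion of $\mathfrak{Q}$.
Hence $\mathfrak{C}\models\Psi$, a contradiction.

(b) We use a twisted cycle, in the manner of \cite{CFI92}. Our sentence says
that, for some linear order, $R(u,v,u',v')$ implies $u<v\leftrightarrow u'<v'$.
Take large disjoint finite chains $B_1,\ldots,B_\ell$, with indices modulo
$\ell$. Let $R(u,v,u',v')$ hold when $u\neq v$ lie in some $B_i$, $u'\neq v'$ lie
in $B_{i+1}$, and $u<v\leftrightarrow u'<v'$. Choose witnesses for $\Psi$ on this
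structure.

By the product form of Ramsey's theorem, we can shrink each $B_i$ to two elements
so that membership of a set in each witness depends only on the sizes of its
intersections with the $B_i$. Call the resulting expanded structure
$\mathfrak{U}$. It satisfies the first-order part of $\Psi$.

Obtain $\mathfrak{U}'$ by keeping the witnesses and replacing the condition
between $B_\ell$ and $B_1$ with $u<v\leftrightarrow v'<u'$. Going once around the
cycle shows that no linear order is suitable for $\mathfrak{U}'$. However, any
$n$ elements miss some $B_j$. Exchanging the two elements in each of
$B_1,\ldots,B_{j-1}$ embeds the substructure they induce in $\mathfrak{U}'$ into
$\mathfrak{U}$. Hence $\mathfrak{U}'$ satisfies the first-order part of $\Psi$,
a contradiction.
\end{proof}

\section{Conclusions and future work}

We have determined whether the fourth sort adds to what can be said about the
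first three, both for $\QLQSR$ and for its fragments $(\QLQSR)^h$. Formulae of
the fragments can be rewritten without it, at polynomial cost for fixed $h$. In
the whole language it is essential, as shown by a property of disjoint sets of
unbounded size. Along the way we found that, on inputs that are unordered or at
most binary, SNP needs only unordered witnesses, at the price of exactly one unit
of arity in the worst case.

Some questions remain. Theorem~\ref{thm:snp} admits arbitrary binary inputs and
Proposition~\ref{prop:sharp}(b) excludes arbitrary inputs of arity four, but we
have not settled the case of ternary inputs that are not unordered. We have also
made no attempt to optimize the bound $3k^4$ in Theorem~\ref{thm:glue}. It would
be interesting to know whether a bound linear in $k$ suffices, since this bound
governs the length of the quantifier prefixes produced by the translation.

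\end{document}
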